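# On the intractability of germ estimation for a single finely digitized grain: smooth planar shapes and arbitrary solids in space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood estimation of the germs of a binomial germ–grain random set is known to be NP-complete when each site has its own grain, supplied with the input. We show that it remains NP-complete for the stationary model with one fixed grain and any intensity below 1/2, whenever the grain is a sufficiently fine digitization of a suitable solid. A solid is the closure of a bounded connected open set. In dimension $d\ge3$ every solid is suitable. In the plane we require two opposite strictly convex tips, which all strictly convex solids and all solids with $C^2$ boundary possess. For these grains the optimal running time on a cubic window of $n$ sites is $2^{\Theta(n^{1-1/d})}$, assuming the Exponential Time Hypothesis. Consequences for the continuous Boolean model and for minimal skeletons are also given.

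*Keywords:* Random sets; Germ–grain models; Boolean model; NP-completeness; Exponential Time Hypothesis

## 1. Introduction

The *stationary fixed-grain binomial germ–grain* model is the random set

$$X=P\oplus G=\bigcup_{p\in P}(p+G).$$

The *grain* $G$ is a fixed finite subset of $\mathbb Z^d$. The *germ process* $P$ contains each of the $n=N^d$ sites of the window $L=\{1,\dots,N\}^d$ independently with probability $\lambda$. Given a realization $S$ of $X$, a maximum likelihood (ML) estimate of the germs maximizes $\lambda^{|P|}(1-\lambda)^{n-|P|}$ among the germ sets that produce $S$. For $0<\lambda<1/2$ this means

$$\text{minimize } |P|\quad\text{subject to}\quad P\subseteq L,\quad P\oplus G=S. \tag{1}$$

Sidiropoulos [1] proved that ML germ estimation is NP-complete when different sites may have different grains. His grains are the sets of an arbitrary instance of Minimum Cover. The argument therefore does not apply to a stationary model, or to any prescribed shape.

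Related covering problems are known to be hard for particular shapes. For squares, see Fowler et al. [2], Aupperle et al. [3], and Abrahamsen and Stade [4]. For balls whose radii are not prescribed, Coeurjolly et al. [5] treat minimum discrete medial axes, and Attali et al. [6] treat approximation of unions of disks. Closest in form to (1) is the theorem of Cloutier et al. [7]: representing a set of grid edges by the fewest translates of the boundary of a fixed rectangle is NP-complete, except for the unit square. These proofs use gadgets designed for the shape at hand. To our knowledge, no such result has been available for general shapes, which are the subject of this paper.

A *solid* is the closure $K$ of a non-empty, bounded, connected open set $\Omega\subset\mathbb R^d$. It may be non-convex, have holes, or have a fractal boundary. Its *digitization* at resolution $t$ is $G_t=tK\cap\mathbb Z^d$.

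A planar solid has *round tips* if, in suitable affine coordinates, it lies in $[0,1]\times\mathbb R$ and the following holds for some $0<\eta<1/4$. For $0\le s\le\eta$, its vertical sections at $x=s$ and $x=1-s$ are

$$[-f_-(s),f_+(s)]\quad\text{and}\quad[-g_-(s),g_+(s)], \tag{2}$$

where $f_\pm,g_\pm$ are continuous, strictly increasing, strictly concave, and vanish at $0$. Strictly convex solids and solids with $C^2$ boundary have round tips (Lemma 4).

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [8]. For NP-completeness we refer to [9].

Section 2 states the main theorem, reduces it to a geometric proposition, and gives its ramifications. Section 3 proves the proposition, first in space and then in the plane. Section 4 records what remains open.

## 2. Estimating the germ process of a stationary model is NP-complete

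The decision version of (1), for a fixed grain $G$, is the following.

**Problem 1.** (Germ estimation) **Instance:** A window $L$, a realization $S$ given as a binary array, and an integer $k$. **Question:** Is there a $P\subseteq L$ with $|P|\le k$ and $P\oplus G=S$?

**Theorem 1.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a solid. If $d=2$, assume that $K$ has round tips. There is a $t_0$ such that, for every fixed $t\ge t_0$ and $0<\lambda<1/2$, the following hold for the stationary model with grain $G_t$.*

*(a) ML germ estimation, in the form of Problem 1, is NP-complete.*

*(b) An ML estimate can be computed in time $2^{O(n^{1-1/d})}$. Unless ETH fails, it cannot be computed in time $2^{o(n^{1-1/d})}$.*

We reduce from Vertex Cover, and write $\operatorname{vc}(H)$ for the vertex cover number of a graph $H$. Compulsory grains will cover all of the observation except for small pockets, one per edge. Compulsory pieces are a familiar device; see, for example, the insulated wires of [7]. The work lies in producing them for a general shape, with a margin that survives digitization.

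Let $A^{+\kappa}$ and $A^{-\kappa}$ denote the dilation and erosion of $A$ by the closed ball of radius $\kappa$. Let $H$ be a graph without isolated vertices. A *$\kappa$-encoding* of $H$ consists of:

- a finite set $B\subset\mathbb R^d$ of *helper germs*, each with a *witness* $y_b\in b+K$;
- a germ $o_v$ for each vertex $v$;
- a set $U_e$ and a *spot* $z_e\in U_e$ for each edge $e$.

The witnesses and spots are distinct points. With $Y=(B\oplus K)\cup\bigcup_eU_e$, we require:

**(E1)** $U_e\subseteq o_v+K^{-\kappa}$ whenever $v$ is an end of $e$.

**(E2)** $o_v+K^{+\kappa}\subseteq(B\oplus K^{-\kappa})\cup\bigcup_eU_e$ for every $v$.

**(E3)** If $q+K\subseteq Y^{+\kappa}$, then $q+K^{+\kappa}$ contains either one witness and no spot, or no witness and only spots whose edges have a common vertex.

**Lemma 1.** *Let $t$ be sufficiently large in terms of $K$ and $\kappa$. Move each germ $b$, $o_v$ of a $\kappa$-encoding of $H$ by at most $\kappa/2$ to a point of $t^{-1}\mathbb Z^d$, obtaining a set $A$. Let $T$ be either $t^{-1}\mathbb Z^d$ or $\mathbb R^d$, and put $G=K\cap T$. Then*

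$$\min\{|P|:P\subseteq T,\ P\oplus G=A\oplus G\}=|B|+\operatorname{vc}(H).$$

**Proof.** Since $K$ is compact and is the closure of an open set, $K\subseteq G^{+\kappa/2}$ for large $t$. Put $S=A\oplus G$. If $p$ is moved to $p'$, then

$$T\cap(p+K^{-\kappa})\subseteq p'+G\subseteq p+K^{+\kappa/2}.$$

By (E2), each point of $S$ lies in a moved helper grain or in some $U_e$. By (E1), the helpers together with the germs of any vertex cover therefore produce $S$.

Conversely, suppose $P\oplus G=S$. Since $S\subseteq Y^{+\kappa/2}$, every $q\in P$ satisfies $q+K\subseteq Y^{+\kappa}$. Each witness and each spot is within $\kappa$ of $S$, so it lies in $q+K^{+\kappa}$ for some $q\in P$. By (E3), the witnesses require $|B|$ different germs, and these account for no spot. Each remaining germ accounts only for edges at one vertex, so at least $\operatorname{vc}(H)$ germs remain. □

The next lemma collects known reductions.

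**Lemma 2.** *Fix $d\ge2$. From a 3-CNF formula with $m$ clauses one can compute, in polynomial time, an integer $k$, a graph $F$ with degrees between 1 and 3, and a representation of $F$ as a minor of the grid $\{1,\dots,s\}^d$, where $s=O(m^{1/(d-1)})$. The formula is satisfiable if and only if $\operatorname{vc}(F)\le k$.*

**Proof.** The textbook reduction to Vertex Cover [9] gives a graph with $O(m)$ edges. Replacing a vertex by a path on three vertices, and distributing its edges between the two ends, raises the vertex cover number by exactly one. Repeating this operation gives maximum degree three and $O(m)$ edges.

For $d\ge3$, use the theorem of de Berg et al. [10, Theorem 26]: a graph with $m$ edges and no isolated vertices is a minor of the $d$-dimensional grid of side $O(m^{1/(d-1)})$. Their proof constructs the minor in polynomial time.

For $d=2$, draw the graph with crossings in a grid of side $O(m)$. Garey et al. [11] give a fixed planar graph whose substitution for a crossing raises the vertex cover number by a fixed constant. Substitute it at every crossing, and split its vertices as above, respecting their cyclic order of edges. A fixed refinement of the grid accommodates all these copies. □

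A *network* is a periodic graph of degree three, partitioned periodically into finite connected *blocks* indexed by $\mathbb Z^d$, such that blocks with adjacent indices are joined by an edge. The honeycomb is a network for $d=2$: its blocks are the edges of one parallel class.

**Proposition 1.** *For $K$ as in Theorem 1 there are a network $\Gamma$, a number $\kappa>0$, a lattice $\Lambda\subset\mathbb R^d$, and a finite set $\Phi$ with the following property.*

*Let $H_0\subset\Gamma$ have no isolated vertices and lie in the blocks indexed by $\{1,\dots,s\}^d$. Prescribe a parity for each of its edges. In time polynomial in $s$ one can compute a graph $H$, obtained by subdividing each edge a number of times of the prescribed parity, and the germs of a $\kappa$-encoding of $H$. These germs have norm $O(s)$ and are given as points of $\Phi\oplus\Lambda$.*

**Proof of Theorem 1.** Membership in NP is clear. For the algorithm, sweep $L$ one coordinate hyperplane at a time. Whether a layer of $P\oplus G$ agrees with $S$ depends on boundedly many consecutive layers of $P$. Standard dynamic programming over the contents of these layers takes time $2^{O(N^{d-1})}$.

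For the lower bounds, take $F$ from Lemma 2. It is a minor of the corresponding part of $\Gamma$. Since its degrees are at most three, pruning the branch sets gives a subdivision $H_0$ of $F$ in $\Gamma$. Choose the parities so that each edge of $F$ is subdivided an even number of times in $H$. Subdividing an edge twice raises the vertex cover number by one, so

$$\operatorname{vc}(H)=\operatorname{vc}(F)+\tfrac12\bigl(|V(H)|-|V(F)|\bigr). \tag{3}$$

We must be able to round the germs even if $\Lambda$ and $t$ are not computable. Let $J$ be a linear map with $\|J^{-1}\|\le2$, such that $J$ and $J^{-1}$ move the points of $K^{+\kappa}$ by at most $\kappa/4$. Then $K^{-\kappa}\subseteq(J^{-1}K)^{-\kappa/2}$, and $K$ and $J^{-1}K$ are within Hausdorff distance $\kappa/4$. After its witnesses are moved by at most $\kappa/4$, our encoding is therefore a $\kappa/2$-encoding for $J^{-1}K$. Its image under $J$ is a $\kappa/4$-encoding for $K$.

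For each fixed $t$, choose such a $J$ with $tJ\Lambda\subset\mathbb Q^d$. The margin $\kappa/4$ does not depend on $t$. For all large $t$, the rounding in Lemma 1 can now be done in rational arithmetic, using fixed approximations to the finite set $tJ\Phi$.

Scaling by $t$ gives a realization $S$ with grain $G_t$ and optimum $|B|+\operatorname{vc}(H)$. After a translation, a window of side $O(s)$ contains every germ whose grain fits in $S$. Together with (3), this proves (a). Moreover, $n^{1-1/d}=O(s^{d-1})=O(m)$, which proves the lower bound in (b). □

In a Boolean model in $\mathbb R^d$ the germs form a Poisson process. On a bounded window its density relative to the unit-rate process is proportional to $\lambda^{|P|}$, so for $\lambda<1$ one again seeks the fewest germs.

**Corollary 1.** *Fix $K$ as in Theorem 1. Given a finite $A\subset\mathbb Q^d$ and an integer $k$, it is NP-hard to decide whether the Boolean model realization $A\oplus K$ is a union of at most $k$ translates of $K$.*

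**Proof.** Use the same reduction with an integer $t$, and apply Lemma 1 with $T=\mathbb R^d$. □

### 2.1. Ramifications: approximate estimates and minimal skeletons

**Corollary 2.** *For the models of Theorem 1 and any fixed $\epsilon>0$, it is NP-hard to find a germ set that produces $S$ and has likelihood within a factor $\exp(n^{1-\epsilon})$ of the maximum.*

**Proof.** Such a set has $O(n^{1-\epsilon})$ more germs than an optimal one. Place $j^d$ well-separated copies of an instance of size $n_0$ in a window with $n=O(j^dn_0)$ sites. For a suitable $j$, polynomial in $n_0$, the excess is below $j^d$. Some copy is then solved optimally. □

As observed in [1], finding a minimal skeleton representation is the same kind of covering problem. Theorem 1 shows that it is already hard with a single prescribed structuring element, for example a digital Euclidean disk or ball of any sufficiently large fixed radius.

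## 3. Construction of the encodings

### 3.1. Preliminaries

An invertible affine change of $K$ preserves encodings, changing $\kappa$ by a constant factor. We may thus choose coordinates freely in proving Proposition 1.

**Lemma 3.** *Suppose a coordinate has range $[0,1]$ on a solid $K$, and let $0<s<1/2$. There is a $c(s)>0$ such that each value in $[s,1-s]$ is that coordinate of the center of a closed ball of radius $c(s)$ in $\Omega$.*

**Proof.** By connectedness, the coordinate takes every value in $(0,1)$ on $\Omega$. A ball for one value contains balls of half the radius for all nearby values. Compactness finishes the proof. □

**Lemma 4.** *A planar solid that is strictly convex, or has $C^2$ boundary, has round tips.*

**Proof.** For almost every direction, the two extreme points of $K$ are unique. Map them to $(0,0)$ and $(1,0)$, with vertical supporting lines.

If $K$ is strictly convex, its upper boundary and the negative of its lower boundary are strictly concave functions vanishing at both ends. This gives (2).

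If the boundary is $C^2$, Sard's theorem for the Gauss map lets us also assume non-zero curvature at both points. Near the left one, $K$ is then $\{x\ge\psi(y)\}$ with $\psi(0)=\psi'(0)=0$ and $\psi''>0$. The two inverse branches of $\psi$ give $f_\pm$. The right tip is treated in the same way. □

### 3.2. Arbitrary solids in dimension at least three

We put the spots on nearly horizontal sheets. Helper grains lie above and below each sheet and barely cross it. Their outer tips are the witnesses.

**Coordinates.** Let $u_1,\dots,u_d$ be the standard basis, call the last coordinate *height*, and let $\Pi$ be the horizontal plane spanned by $u_1,u_2$. Put $D=K-K$ and $D^\circ=\Omega-\Omega$. The set $D^\circ$ is open, contains $0$, and is dense in $D$.

After a rotation we may assume that $K$ has a unique lowest point and a unique highest point, and that $D^\circ\cap\Pi$ is dense in $D\cap\Pi$. Indeed, both properties hold for a residual set of rotations. The first follows from generic differentiability of the support function. For the second, let $V$ range over a countable base of open sets. The planes through $0$ that meet $D^\circ\cap V$ form an open set, whose closure contains every plane through $0$ meeting $D\cap V$. It suffices to avoid the boundaries of these open sets, which are nowhere dense.

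Now apply an affine map whose linear part fixes horizontal vectors, so that the lowest point is $0$ and the highest is $u=u_d$. Put $W=\operatorname{diam}K\ge1$ and $R=30W$. There is a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that points of $K$ of height at most $s$ are within $\omega(s)$ of $0$, and points of height at least $1-s$ are within $\omega(s)$ of $u$.

**Three directions.** Choose a rational $0<\delta<1$ such that $\Omega$ contains a closed ball of radius $2\delta W$. Following a classical extremal device, take a triangle $a_1a_2a_3$ of largest area with vertices in $D\cap\Pi$. Its barycentric coordinates satisfy $|\beta_i|\le1$ on $D\cap\Pi$.

Since $\beta_i(-a_i)=2\beta_i(0)-1$, we have $\beta_i(0)\ge0$. Since $0$ is an interior point, $\beta_i(0)<1$. The linear function

$$\varphi_i=\frac{\beta_i-\beta_i(0)}{1-\beta_i(0)}$$

is therefore at most $1$ on $D\cap\Pi$, equals $1$ at $a_i$, and is non-positive at the other two vertices. Consequently the vectors $e_i=a_i$ satisfy

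$$se_i-s'e_j\notin D\qquad(i\ne j,\ s\ge1+\delta,\ s'\ge0). \tag{4}$$

Also $|se_i-s'e_j|\ge\mathrm{const}\cdot(s+s')$ for $s,s'\ge0$, because no two of these vectors point in the same direction.

Join each point $p$ of the lattice generated by $e_1-e_2$ and $e_1-e_3$ to the three points $p+e_i$. This draws the honeycomb without crossings: the segments at $p$ lie in the triangle with vertices $p+e_i$, and these triangles meet only at vertices.

All these properties persist under a small perturbation; in (4) only bounded $s,s'$ matter. We may thus take $e_1,e_2,e_3$ to be rational points of $D^\circ\cap\Pi$.

**The network.** Group the two-vertex blocks of the honeycomb into $d\times d$ patches. Each patch is connected and has $(d-1)^2$ independent cycles. In the same way in every patch, choose a spanning tree, and label $d-2$ other edges of the patch by $u_3,\dots,u_d$. Label all remaining edges $0$.

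Lift an edge from $p$ to $p+e_i$, with label $\xi$, to the segments

$$[\,p+\zeta,\ p+e_i+\zeta+\xi\,],\qquad\zeta\in\mathbb Zu_3+\dots+\mathbb Zu_d.$$

These segments form a periodic graph $\Gamma$ drawn without crossings. It is a network, with the lifted trees as blocks.

By periodicity, the distance between disjoint edges is bounded below. Stretch $\Pi^\perp$ by a sufficiently large fixed integer $R'$, and stretch $\Pi$ by $\ell+2\delta$, where $\ell\ge R'$ is an integer to be chosen. Disjoint edges are then at least $2R$ apart.

**The spots.** An edge of $H_0$ now runs from some $p$ to $p+(\ell+2\delta)e_i+R'\xi$. Choose $m\in\{\ell,\ell+1\}$ with the prescribed parity, and place spots at

$$p+\delta e_i+k\,\frac{\ell e_i+R'\xi}{m},\qquad k=0,\dots,m.$$

These spots are the edges of $H$. Its vertices are those of $H_0$, together with one vertex for each pair of consecutive spots. Thus the edge is subdivided $m$ times.

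We claim that there are $\delta_0,r>0$, independent of $\ell$, such that for all large $\ell$:

**(S1)** Distinct spots are at least $\delta_0$ apart. If their difference lies in $D^{+\delta_0}$, their edges have a common vertex.

**(S2)** For each vertex $v$ there is an $o_v$ such that $o_v+K^{-2r}$ contains the spots at $v$.

**(S3)** Spots at distance at most $R$ differ in height by at most a quantity that tends to $0$ as $\ell\to\infty$.

To see this, note that two spots at distance at most $R$ either are boundedly many steps apart on one edge of $\Gamma$, or are boundedly many steps from a common vertex of $\Gamma$. As $\ell\to\infty$, their difference approaches a finite set of vectors of the forms

$$\pm ke_i\quad(k\ge1),\qquad \pm\bigl((\delta+k)e_i-(\delta+k')e_j\bigr)\quad(i\ne j,\ k,k'\ge0).$$

These are horizontal and non-zero. By (4), they lie outside $D$ unless $k=1$ in the first form or $k=k'=0$ in the second. This gives (S1) and (S3). Property (S2) follows from $e_i\in\Omega-\Omega$ for consecutive spots, and from the choice of $\delta$ at vertices of $H_0$. The offsets of the $o_v$ from their spots can be taken from a finite rational set. Note that (S2) forces $r\le1/4$.

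Choose positive rational constants in the following order:

$$
\begin{aligned}
&s_0\le r/4, &&\omega(2s_0)\le r/4;\\
&\rho<\min\{r/4,\ c(s_0)/10,\ \delta_0/10\};\\
&\tau\le s_0/2, &&\omega(2\tau)+2\tau\le\rho;\\
&d\varepsilon\le\tfrac12\min\{\tau,c(\tau)\};\\
&\kappa+\omega(3\kappa)<\varepsilon/3.
\end{aligned}
$$

Finally, fix $\ell$ so large that the height differences in (S3) are at most $\kappa$. Let $U_e$ be the closed ball of radius $r$ about $z_e$. Then (S2) gives (E1).

**The helpers.** For each $p\in\varepsilon\mathbb Z^{d-1}$, consider the spots whose horizontal position is within $4W$ of $p$. Any two of their heights differ by at most $\kappa$ or by more than $22W$, so these heights fall into groups. Choose one height $h$ from each group, and call $(p,h)$ an *anchor*.

Every anchor is within $4W$ of a spot of the same height. Hence:

**(S4)** Two points that are anchors or spots, and are at most $20W$ apart, differ in height by at most $\kappa$.

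Discard the anchors within distance $\rho$ of a spot. Each surviving anchor $a$ receives two helpers. The *upper* one has germ $a-\tau u$, and its witness is the highest point of its grain. The *lower* one has germ $a-(1-\tau)u$, and its witness is the lowest point of its grain. By the grid spacing and (S4), distinct helper germs are at least $\varepsilon$ apart.

**Verification of (E2).** Let $x\in o_v+K^{+\kappa}$, and let $z$ be a spot at $v$. Then $|x-z|\le2W$. By (S2), the height $s$ of $x-z$ satisfies $|s|\le1-r$. We treat $s\ge0$ with upper helpers; the other case is symmetric.

Take a ball in $K$ whose center $p$ has height $s+\tau$, and put $a^*=x+\tau u-p$. This point has the height of $z$ and is within $3W$ of it. Every point at that height within $3\rho$ of $a^*$ is within $d\varepsilon$ of an anchor, possibly a discarded one. If the ball has radius $c$, then any surviving anchor within $c-\kappa$ of $a^*$ has an upper helper $b$ with $x\in b+K^{-\kappa}$.

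Suppose $s\le s_0$. Take $c=c(\tau)$ and an anchor within $d\varepsilon$ of $a^*$. If it survives, we are done. Otherwise $x$ is within

$$\omega(2s_0)+\tau+d\varepsilon+\rho<r$$

of a spot, and so lies in some $U_e$.

Suppose $s>s_0$. Then we may take $c=c(s_0)>10\rho$. Choose anchors within $\rho$ of the two points $a^*\pm3\rho u_1$. They are between $4\rho$ and $8\rho$ apart. They cannot be within $\rho$ of the same spot. Nor can they be within $\rho$ of two different spots, since $\delta_0>10\rho$. One therefore survives, and it is within $4\rho\le c-\kappa$ of $a^*$.

**Verification of (E3).** Let $q+K\subseteq Y^{+\kappa}$. By (S1), the spots in $q+K^{+\kappa}$ are pairwise adjacent edges of $H$. As $H$ has no triangle, they have a common vertex.

Suppose $q+K^{+\kappa}$ contains the witness $b+u$ of an upper helper with anchor $a$. By (S4), no point of $Y$ within $2W$ of this witness exceeds its height by more than $\kappa$. Since $q+u\in Y^{+\kappa}$, the height of $q-b$ is at most $2\kappa$. Thus $b+u-q$ is within $\kappa$ of a point of $K$ of height at least $1-3\kappa$, and

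$$|q-b|\le\kappa+\omega(3\kappa)<\varepsilon/3.$$

The same estimate holds for lower helpers. Hence $q+K^{+\kappa}$ contains no second witness.

If it also contained a spot $z$, then $z$ would be within $\varepsilon$ of $b+p$ for some $p\in K$. By (S4), $p$ would have height at most $\tau+\kappa+\varepsilon\le2\tau$. This gives $|z-a|\le\varepsilon+\omega(2\tau)+\tau\le\rho$, contrary to the survival of $a$. Lower helpers are symmetric, so (E3) holds.

All germs have rational coordinates with bounded denominators, and the construction takes polynomial time. This proves Proposition 1 for $d\ge3$. □

### 3.3. Planar solids with round tips

In the plane a sheet is only a line, so a different construction is needed. We start from a lattice covering with no slack and open it slightly. The resulting tiny holes determine the positions of the grains around them.

**The layout.** Call the elements $(i,k)$ of $\mathbb Z^2$ *sites*, with column $i$ and row $k$. A *bar* consists of three vertically consecutive sites in an even column.

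Draw the honeycomb $\Gamma$ as follows. Its vertices are bars in the columns $16a$. They are centered in the rows $0\bmod4$ if $a\equiv0,3\pmod4$, and in the rows $2\bmod4$ otherwise. Its edges are horizontal runs of sites from column $16a$ to column $16a+16$. They occupy all odd rows if $a$ is even, and the rows of the bar centers if $a$ is odd.

Keep the bars and runs of $H_0$. A run in row $k$ whose prescribed parity is odd receives a detour. Put $i=16a+10$ if $k\equiv3\pmod4$, and $i=16a+2$ otherwise. Add bars centered at $(i,k)$, $(i+2,k)$ and $(i+4,k)$. The run now uses row $k$ up to column $i$, row $k+1$ from $i$ to $i+2$, row $k-1$ from $i+2$ to $i+4$, and row $k$ from $i+4$ on.

Let $Z$ be the set of sites on the runs. A *domino* is a pair of horizontally adjacent sites of $Z$. The bars are disjoint, and the staggering of the detours creates no unintended domino. Each site of $Z$ lies in exactly two of the bars and dominoes. Take these as the vertices of $H$, and take $Z$ as its edge set. Each edge of $H_0$ has been subdivided 16 or 19 times, as prescribed.

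**A tight covering.** Use the coordinates of (2). Call the parts of $K$ with $x<\eta$ and $x>1-\eta$ its *caps*, and measure *depth* horizontally from the tips. Put $f=f_-+f_+$ and $g=g_-+g_+$. By Lemma 3 there is a $\Delta>0$ such that every section with $\eta/2\le x\le1-\eta/2$ contains a segment of length $5\Delta$ in $\Omega$.

For an integer $M\ge10$, put $\varepsilon=\Delta/M$, and define $\alpha,\beta$ by $f(\alpha)=g(\beta)=\varepsilon$. Fix $M$ so large that

$$\alpha+\beta<\eta/2,\qquad f(\alpha+\beta)\le\Delta/4,\qquad g(\alpha+\beta)\le\Delta/4. \tag{5}$$

Call the endpoints of the sections at $\alpha$ and $1-\beta$ the *corners* of $K$. They form a parallelogram with lower left corner $c_0$ and sides

$$w=(1-\alpha-\beta,\ f_-(\alpha)-g_-(\beta)),\qquad w'=(0,\varepsilon).$$

The interiors of the grains $iw+jw'+K$ cover the plane except for the *nodes* $c_0+iw+jw'$. Indeed, every section strictly between $\alpha$ and $1-\beta$ contains an interior segment longer than $\varepsilon$. On a column of nodes, the open sections of length $\varepsilon$ cover everything except the nodes. Each node lies in exactly four grains and is a corner of each. Associate the site $(i,k)$ with the node of index $(i,kM)$.

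For a domino with left site $(i,k)$, take the germ $o_v=iw+(kM-\frac12)w'$. Its grain contains the two nodes of the domino in its interior, and no other node.

For a bar centered at $(i,k)$, choose $o_v$ so that the section of the right cap of length $(2M+1)\varepsilon$ is centered at the node $(i,kM)$. This section has depth between $\alpha+\beta$ and $\eta/2$, so the grain meets no other column of nodes. It contains exactly the nodes $(i,j)$ with $|j-kM|\le M$, all in its interior.

Fix $0<r<\min\{\varepsilon,\eta\}/10$ so small that the disk of radius $3r$ about a node meets only the four lattice grains at that node, and is either contained in or disjoint from each grain $o_v+K$.

**Opening the covering.** We will choose $\sigma>0$ small, and then $\gamma>0$ small in terms of $\sigma$. Put

$$b_{ij}=i\bigl(w+(\gamma,0)\bigr)+j\bigl(w'+(0,\gamma)\bigr),\qquad z_{ij}=b_{ij}+c_0-(\gamma/2,\gamma/2).$$

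The $z_{ij}$ are the new nodes. The four corners that met at a node are now the vertices of a square of side $\gamma$ centered there.

The spots are the nodes $z_{i,kM}$ with $(i,k)\in Z$. The sets $U_e$ are the closed disks of radius $r$ about them. Move each $o_v$ along with the left node of its domino or the central node of its bar.

For each bar, centered at $(i,k)$, *push* the germs

$$b_{i-1,j},\qquad (k-1)M-3\le j\le(k+1)M+2,$$

by $(\sigma,0)$, except those for which $z_{ij}$ or $z_{i,j+1}$ is a spot. Every pushed germ has a pushed vertical neighbor. Let $B$ consist of the germs, pushed or not, in a rectangle of indices extending a large constant distance beyond the layout.

Call a node *closed* if it is at a right corner of a pushed grain. Call it *open* if it is neither closed nor a spot. For a bar centered at $(i,k)$, the closed nodes are precisely the $z_{ij}$ with $|j-kM|\le M+3$ that are not spots. Thus a maximal vertical run of non-open nodes is either a single spot or the $2M+7$ nodes around one bar.

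For small $\sigma$, and then small $\gamma$, the following three statements hold.

**(P1)** *Each $o_v+K$ is covered by the interiors of the helper grains and of the disks $U_e$.*

Locally the configuration differs from the tight covering by $\sigma+O(\gamma)$. By compactness, the helper interiors still cover the points at distance at least $r$ from all nodes. A node within $r$ of $o_v+K$ is a spot or is closed.

At a closed node, the two grains on the right are not pushed. Consider first $\gamma=0$. Since $g_\pm$ are strictly increasing, pushing a grain on the left only enlarges its interior within the disk of radius $r$, and brings the node into that interior. The whole closed disk is thus covered by interiors. This persists for small $\gamma$.

**(P2)** *No spot or open node lies in a helper grain. In particular, no open node lies in $Y$.*

At such a node, the grains on the left are not pushed. The node lies strictly between the heights of the upper and lower corners there. Horizontally, it lies beyond the corners of all four grains, towards their tips. Monotonicity in (2) excludes it from each grain.

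**(P3)** *Every helper $b$ has a corner $y_b$, within $\sigma+\gamma$ of an open node, near which $Y$ coincides with $b+K$.*

Two corners of the grain are at nodes of an odd column. Such nodes are never closed, and at most one of the two is a spot. If $b$ is not pushed, choose a corner at an open one.

If $b$ is pushed, choose its left corner at the node shared with a pushed vertical neighbor. This node is not a spot. Otherwise its site, lying in an odd column, would belong to two dominoes. The next node to the right would then be a spot, and $b$ would not have been pushed.

In either case, the vertical neighbor at the chosen node has the same horizontal offset as $b$, or has been pushed away from the node. It therefore misses $y_b$. The two grains on the other side miss $y_b$ by strict monotonicity in (2). All other grains and all disks $U_e$ are at positive distance. This proves (P3), and we take $y_b$ as the witness.

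**Verification of (E3) without a margin.** Suppose $q+K\subseteq Y$. A vertical segment of length $5\Delta$ on a column of nodes contains at least $2M+8$ consecutive nodes, and hence an open node. By (P2), therefore,

$$q+K\text{ meets a column of nodes only at depth less than }\eta/2. \tag{6}$$

In particular, its sections on these columns are intervals. If it contains two spots in one column, no open node separates them, so they belong to one bar.

If it contains spots in different columns, these columns are adjacent, and both spots have depth at most $\alpha+\beta$. By (5), their heights differ by at most $\Delta/2$. Rows of sites are at least $\Delta$ apart, while the vertical component of $w$ has size at most $\varepsilon\le\Delta/10$. The two spots therefore form a domino. This applies to every pair in different columns, so there is no third spot. In all cases, the spots in $q+K$ have a common vertex of $H$.

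Now suppose $y_b\in q+K$. By (6) and (P3), the point $y_b-q$ lies in a cap of $K$. We treat the upper left corner $y_b-b=(\alpha,f_+(\alpha))$; the other corners are symmetric. Let $\mu>0$ be a supergradient of $f_+$ at $\alpha$. The function $(x,y)\mapsto y-\mu x$ has a local maximum on $b+K$ at $y_b$. By (P3), it has one on $q+K$ there as well.

It has no local maximum in the right cap, because moving left stays in the cap and increases the function. In the left cap, a local maximum must lie on the upper boundary and locally maximize $f_+(x)-\mu x$. Strict concavity forces $x=\alpha$. Hence $q=b$. By (P2) and (P3), this grain contains no spot and no other witness.

**A uniform margin.** Fix $\sigma$ and $\gamma$. Up to translations by the lattice of unpushed germs, only finitely many configurations occur in a ball of any fixed radius, over all inputs. Each $U_e$ lies in the interiors of the grains of its two ends, and (P1) covers a compact set by open sets. Thus (E1) and (E2) hold for one $\kappa>0$, independent of the input.

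Suppose (E3) failed for a sequence of margins $\kappa_j\to0$, at germs $q_j$. After lattice translations, pass to a subsequence on which $q_j\to q$, and on which the local configuration and the offending witnesses and spots are constant. Then $q+K\subseteq Y$ contains all these points, contrary to what we have just proved. So (E3) also holds for a uniform $\kappa>0$.

The germs lie in finitely many cosets of one lattice, and their indices are read off from the layout in polynomial time. This completes the proof of Proposition 1, and of Theorem 1. □

## 4. Conclusions

The intractability of ML germ estimation does not depend on letting the grain vary from site to site. At any intensity below 1/2, a single sufficiently finely digitized grain is enough. Its shape may be any solid in dimension at least three, or any planar solid with round tips. For these grains, ETH implies that layer-by-layer dynamic programming is optimal up to a constant factor in the exponent.

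The result is not a classification of all finite grains. The threshold $t_0$ comes from compactness and is not explicit. The planar proof uses strict concavity at the tips, so it does not cover polygons. Problem 1 is polynomial for a fixed grain contained in a line, since it then splits into one-dimensional problems. We leave open whether it is NP-complete for every other finite grain.
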